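# Minimum Power Budget of Continuous Intervention Rules in Power Control Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study power control games in which an intervention device threatens selfish users with interference. Xiao, Park, and van der Schaar found the power budget needed to make a positive target power profile a Nash equilibrium. To make it the only pure equilibrium, they gave a sufficient budget that can grow exponentially with the number of users. We determine the exact budget for uniqueness over all continuous intervention rules, assuming that individual transmit powers are observed without error. If the normalized cross gains and noise powers are those of a network with one common receiver, the exponential budget is necessary. In every other network, uniqueness costs no additional power, whereas the rules of every order in the earlier work remain subject to an exponential lower bound. We also determine, for every network, the budget needed for iterated best responses under one fixed continuous rule to leave only the target after finitely many steps. For a given target and almost every network, its infimum again equals the budget needed for equilibrium alone. Under a sign condition that always holds for two users, the same formula governs solvability by strict dominance.

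## I. Introduction

Power control determines how the users of a wireless channel share its capacity. A user that cares only about its own signal-to-interference-and-noise ratio (SINR) transmits at full power, so any other operating point has to be enforced. Intervention [1], [2] enforces it through a device that observes the users and answers deviations with interference. The device is silent at the target. Its main cost is therefore its power budget, the largest power that it must be able to transmit.

Xiao, Park, and van der Schaar [1] found the budget $PB_1$ needed to make a target a Nash equilibrium (NE). It is the largest of the powers needed to deter each user separately. Their rules may, however, have a second equilibrium in which all users and the device transmit at full power. They proved that a larger budget $\overline{PB}_1^s$ makes the equilibrium unique, a property they call strong sustainment. This budget grows with the product of the factors by which the users must reduce their powers. The minimum was left between the two bounds. The general theory in [2] lets the designer select among equilibria, and [3] treats repeated games. We know of no later improvement of these bounds.

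In this paper, we close the gap for continuous rules under perfect monitoring of individual powers. The answer depends on a quantity that we call the mismatch between two receivers. If all mismatches vanish identically, as they do with a common receiver, no continuous rule improves on $\overline{PB}_1^s$. Otherwise the minimum budget for a unique pure NE is $PB_1$ (Theorem 1). The gain cannot be obtained within the classes of [1]: we find the exact budget of first-order rules and an exponential lower bound for all higher orders (Theorem 2). We then require that iterated best responses single out the target in finitely many steps, and find the exact budget for every network (Theorem 3). When each mismatch is identically zero or has no zero between the target and full power, the same budget yields dominance solvability (Theorem 4).

Several of our tools have known origins. The sequential scheme of [1] is of the divide-and-conquer type studied by Segal [4] and Winter [5]. Unraveling in many small steps is familiar from Abreu and Matsushima [6], and [1] uses intermediate targets with rules that change over time. One lower bound rests on an ordinal potential in the sense of Monderer and Shapley [7], whose four-move cycles we also use; potentials are well established in power control [8]. Another uses monotone best-response iteration [9]. Using small loops to move in an otherwise inaccessible direction goes back to Chow's theorem [10]. Our contribution is to show that such loops remove the accumulation of punishment across users, and to identify exactly when they do.

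Section II describes the model, and Section III gives the design criteria and the known bounds. Section IV states the results. Section V discusses implementation, Section VI gives examples, and Section VII concludes. Proofs are in the appendices.

## II. Model of Power Control With Intervention

We use the model of [1]. The users form the set $\mathcal N=\{1,\dots,N\}$. User $i$ chooses a power $p_i\in\mathcal P_i=[0,P_i]$, and we write $\mathcal P=\prod_i\mathcal P_i$ and $\mathbf P=(P_1,\dots,P_N)$. When the device transmits power $p_0$, the SINR of user $i$ is

$$\gamma_i=\frac{h_{ii}p_i}{h_{i0}p_0+\sum_{j\ne i}h_{ij}p_j+n_i},$$

where $h_{ii},h_{i0},n_i>0$ and $h_{ij}\ge0$. Define the normalized gains, noise powers, and interference levels by

$$g_{ij}=\frac{h_{ij}}{h_{i0}},\qquad \nu_i=\frac{n_i}{h_{i0}},\qquad b_i(\mathbf p)=\nu_i+\sum_{j\ne i}g_{ij}p_j .$$

Each user maximizes its SINR, or equivalently $p_i/(p_0+b_i(\mathbf p))$.

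We fix a target $\mathbf p^\star\in\prod_i(0,P_i]$ and exclude the trivial case $\mathbf p^\star=\mathbf P$. Let

$$r_i=P_i/p_i^\star,\qquad \tilde{\mathcal N}=\{i:r_i>1\},\qquad N'=|\tilde{\mathcal N}|.$$

We write $[x]^+=\max\{x,0\}$ and $\bar b=\max_i b_i(\mathbf P)$.

## III. Design of Intervention Rules

### A. Design Criteria

An *intervention rule with capability* $P_0>0$ is a function $f:\mathcal P\to[0,P_0]$ with $f(\mathbf p^\star)=0$. The device commits to transmitting $f(\mathbf p)$, which induces a game $\Gamma_f$ among the users. As in [1], equilibria are in pure strategies unless we say otherwise.

**Definition 1** ([1]). A rule $f$ *sustains* $\mathbf p^\star$ if $\mathbf p^\star$ is a NE of $\Gamma_f$. It *strongly sustains* $\mathbf p^\star$ if, in addition, there is no other NE.

Uniqueness does not imply that the users find the equilibrium. We therefore also use a finite-step form of Bernheim's point rationalizability [11]. Let $\mathcal X^0=\mathcal P$ and $\mathcal X^{t+1}=\prod_i\mathcal X_i^{t+1}$, where $\mathcal X_i^{t+1}$ is the set of best responses of user $i$ to profiles in $\mathcal X^t$. These sets decrease with $t$, and they are nonempty when $f$ is continuous.

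**Definition 2.** A continuous rule $f$ *globally sustains* $\mathbf p^\star$ if $\mathcal X^T=\{\mathbf p^\star\}$ for some finite $T$.

Global sustainment implies strong sustainment. It also implies that best-response updates reach $\mathbf p^\star$ in finitely many steps from every initial profile. This holds for any tie-breaking and any update order, simultaneous or not, in which every user keeps updating. Indeed, once the profile is in $\mathcal X^t$, each updating user enters $\mathcal X_i^{t+1}$ and stays there.

### B. Classes of Intervention Rules

The $K$th-order rules of [1] have the form

$$f(\mathbf p)=\min\Big\{P_0,\ \sum_i\phi_i(|p_i-p_i^\star|)\Big\},\qquad \phi_i(x)=\sum_{k=1}^K\alpha_{i,k}x^k,\quad \alpha_{i,k}\ge0. \tag{1}$$

Let $PB_K^s$ be the infimum of the capabilities with which such a rule strongly sustains $\mathbf p^\star$. We optimize over the larger class of all continuous rules. Continuity guarantees that best responses exist. Without it, an unwanted equilibrium could be removed merely by leaving a user with no best response, a practice criticized by Jackson [12].

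### C. Known Bounds

Any rule that sustains $\mathbf p^\star$ must deter the deviation of each user $i$ to $P_i$. Hence it needs

$$P_0\ge PB_1\triangleq\max_i\,(r_i-1)\,b_i(\mathbf p^\star). \tag{2}$$

By [1, Theorem 1], this capability is also sufficient for sustainment.

Let $\pi=(i_1,\dots,i_d)$ be a list of distinct users and $\mathbf q$ a positive profile. For $0\le l\le d$, let $\mathbf z^l$ be $\mathbf q$ with the coordinates $i_{l+1},\dots,i_d$ raised to their maxima. Define

$$W_\pi(\mathbf q)=\sum_{l=1}^d\Big(\prod_{k<l}\frac{P_{i_k}}{q_{i_k}}\Big)\Big(\frac{P_{i_l}}{q_{i_l}}-1\Big)b_{i_l}(\mathbf z^l). \tag{3}$$

We use the following result, which is [1, Theorem 2] together with the budget formula that follows it there.

**Fact 1.** For every ordering $\pi$ of $\tilde{\mathcal N}$ and every $P_0>W_\pi(\mathbf p^\star)$, some first-order rule with capability $P_0$ strongly sustains $\mathbf p^\star$.

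The bound $\overline{PB}_1^s$ of [1] is $W_\pi(\mathbf p^\star)$ for the order in which the users are labeled. Inserting users with $r_i=1$ into $\pi$ does not change this value.

## IV. Analysis of Continuous Intervention Rules

### A. Mismatch and Clusters

The *mismatch* between distinct users $i$ and $j$ is the affine function

$$\Delta_{ij}(\mathbf p)=\nu_i-\nu_j+\sum_{k\ne i,j}(g_{ik}-g_{jk})p_k=-\Delta_{ji}(\mathbf p).$$

It compares what the two receivers pick up from noise and from third parties.

**Definition 3.** A nonempty set $A\subseteq\mathcal N$ is a *cluster at* $\mathbf q$ if $\Delta_{ij}(\mathbf p_A,\mathbf q_{-A})=0$ for all distinct $i,j\in A$ and all $\mathbf p_A$. The network is a *single cluster* if every $\Delta_{ij}$ is identically zero.

Every singleton is a cluster, and so is any set of users served by one receiver. The network is a single cluster exactly when $\nu_i$ does not depend on $i$ and $g_{ik}$ does not depend on $i\ne k$. If $A$ is a cluster at a positive profile $\mathbf q$, then $W_\pi(\mathbf q)$ is the same for all orderings $\pi$ of $A$ (Lemma 1 in Appendix A). We denote it by $W_A(\mathbf q)$.

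### B. Strong Sustainment

For $N'=1$ the two bounds of [1] coincide. The following theorem settles all other cases.

**Theorem 1.** *Suppose that $N'\ge2$.*

*(i) If the network is not a single cluster, a continuous rule with capability $P_0$ that strongly sustains $\mathbf p^\star$ exists if and only if $P_0\ge PB_1$. The rule can be taken in the form*

$$f(\mathbf p)=\min\Big\{P_0,\ \min_{\mathbf s\in S}\big(w(\mathbf s)+\alpha\|\mathbf p-\mathbf s\|_1\big)\Big\}, \tag{4}$$

*where $S$ consists of five profiles, $w(\mathbf s)\ge0$, and $\alpha>0$.*

*(ii) If the network is a single cluster, a continuous rule with capability $P_0$ that strongly sustains $\mathbf p^\star$ exists if and only if $P_0>W_{\mathcal N}(\mathbf p^\star)=\overline{PB}_1^s$.*

*Proof:* See Appendix B. ∎

The theorem has a simple reading. A user agrees to lower its power only if its total interference falls at least in proportion. When users step down one after another, these factors multiply, which gives (3). Two mismatched users, however, trade their own power against intervention power at different rates. They can be led around a closed loop that both follow willingly and that ends at a higher intervention level than it began with. In a single cluster no such loop exists.

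The next theorem shows that the rules (1) cannot exploit this.

**Theorem 2.** *For every network,*

$$PB_1^s=\min_\pi W_\pi(\mathbf p^\star),$$

*where $\pi$ ranges over the orderings of $\tilde{\mathcal N}$. For every $K\ge1$,*

$$PB_K^s\ge\Big(\prod_i r_i-1\Big)\min_{i\in\tilde{\mathcal N}}b_i(\mathbf p^\star). \tag{5}$$

*Proof:* See Appendix C. ∎

Suppose that all $r_i$ equal $r>1$, that the levels $b_i(\mathbf p^\star)$ are within a factor $\kappa$ of each other, and that the network is not a single cluster. Then a rule of any order needs at least $(r^N-1)/(\kappa(r-1))$ times the budget of (4).

### C. Dynamic Adjustment Under a Fixed Rule

The rule (4) replaces the unwanted equilibrium with a cycle, in which the users may remain. We now exclude this. Define

$$PB^g=\max\{W_A(\mathbf p^\star):A\text{ is a cluster at }\mathbf p^\star\}.$$

**Theorem 3.** *For every network, a continuous rule with capability $P_0$ that globally sustains $\mathbf p^\star$ exists if and only if $P_0>PB^g$. In particular, if $\Delta_{ij}(\mathbf p^\star)\ne0$ for all $i\ne j$, such a rule exists if and only if $P_0>PB_1$.*

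*Proof:* See Appendix D. ∎

Thus reduction factors multiply within a cluster, while across clusters only the largest requirement counts. For a given target, the condition $\Delta_{ij}(\mathbf p^\star)\neq0$ for all $i\ne j$ fails only on a set of network parameters of measure zero.

For comparison, the fixed-rule convergence result [1, Theorem 3] assumes $\sum_i(1-1/r_i)<1$ and a budget of at least $\overline{PB}_1^s$, although it needs only two steps. The processes in [1] with smaller budgets announce a new rule at every step.

Under a sign condition, the same budget gives a stronger conclusion. We call $\Gamma_f$ *dominance solvable to* $\mathbf p^\star$ if finitely many rounds of deleting powers that are strictly dominated by other powers leave only $\mathbf p^\star$.

**Theorem 4.** *Suppose that each $\Delta_{ij}$ either is identically zero or has no zero in $\prod_k[p_k^\star,P_k]$. Then a continuous rule $f$ with capability $P_0$ for which $\Gamma_f$ is dominance solvable to $\mathbf p^\star$ exists if and only if $P_0>PB^g$. For a fixed network and target, $O((P_0-PB^g)^{-2})$ rounds suffice as $P_0\downarrow PB^g$.*

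*Proof:* See Appendix E. ∎

Deleted powers have probability zero in any correlated equilibrium. Under this rule, $\mathbf p^\star$ is therefore also the only mixed or correlated equilibrium, for any strictly increasing real-valued utilities of SINR. The hypothesis always holds for two users. It also holds when the $\nu_i$ are distinct and the cross gains are sufficiently small.

## V. Implementation Issues

The designer needs the same parameters as in [1], namely $g_{ij}$, $\nu_i$, $P_i$, and the target. No knowledge of the users' utility functions is required. The rule (4) can be broadcast as $O(N)$ real numbers. The rules of Theorems 3 and 4 are more complex: they interpolate values on a finite grid, and those values are computed by a recursion.

The saving in power is paid for in precision. The gain from one loop is proportional to the mismatch. Near a single-cluster network, our rules therefore rely on small SINR differences, and those of Theorems 3 and 4 use many steps. We claim no bound on the convergence time that is uniform over networks or in $N$, and we do not treat monitoring errors.

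## VI. Numerical Examples

### A. A Two-User Rule

The following example can be checked by hand. Let $g_{12}=g_{21}=0$, $(\nu_1,\nu_2)=(200,100)$, $\mathbf P=(10,10)$, and $\mathbf p^\star=(5,5)$. Then $PB_1=200$ and $PB_1^s=400$.

In (4), take $P_0=200$ and a large $\alpha$. Assign the value $0$ to $\mathbf p^\star$ and the values $200,119,74,141$ to $(10,10),(8,10),(8,8),(10,8)$, respectively. Along this cycle, the ratio $(f+b_i)/p_i$ of the moving user falls at every move:

$$40\to39.875,\qquad 21.9\to21.75,\qquad 34.25\to34.1,\qquad 30.125\to30.$$

By the argument of Appendix B, the target is the only NE.

### B. Growth With the Number of Users

Let $P_i=10$, $p_1^\star=10$, and $p_i^\star=1$ for $i\ge2$. These are the reduction factors in the five-user simulation of [1]. Take $g_{ij}=0.01$ and $\nu_i=1+i/10$. Then $\Delta_{ij}=(i-j)/10$, so Theorem 4 applies.

| $N$ | Lower bound (5) for rules of any order | Infimum budget for dominance solvability |
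|---|---|---|
| 3 | 129.69 | 12.69 |
| 5 | 13,298.67 | 14.67 |
| 7 | 1,349,998.65 | 16.65 |

## VII. Conclusion

For continuous rules under perfect monitoring of individual powers, we determined the minimum budgets for strong and global sustainment in every network. The exponential budget of [1] is unavoidable for strong sustainment in a single cluster, and in all other networks the budget for sustainment is enough. We leave open the budget for dominance solvability when the sign condition of Theorem 4 fails, as well as the budgets under noisy or aggregate monitoring.

## Appendix A: Moves, Clusters, and Loops

A *move* $\mathbf p\to\mathbf p'$ of user $i$ is a pair of positive profiles that agree outside coordinate $i$. Its *break-even map* is

$$\Psi_{\mathbf p\to\mathbf p'}(v)=\frac{p_i}{p_i'}\big(v+b_i(\mathbf p)\big)-b_i(\mathbf p)=v+\frac{p_i-p_i'}{p_i'}\big(v+b_i(\mathbf p)\big). \tag{6}$$

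Under a rule $f$, the move strictly benefits user $i$ if and only if $f(\mathbf p)>\Psi_{\mathbf p\to\mathbf p'}(f(\mathbf p'))$. Equality means indifference.

The map $\Psi$ of a path of moves is the composition of their maps, with the first move outermost. Thus $W_\pi(\mathbf q)=\Psi(0)$ for the path $\mathbf z^0\to\dots\to\mathbf z^d$ in (3).

**Lemma 1.** *Let $A$ be a cluster at a positive profile $\mathbf q$. Then $W_\pi(\mathbf q)$ is the same for all orderings $\pi$ of $A$. Every path that ends at $\mathbf q$, and on which only users in $A$ move, satisfies*

$$\Psi(v)\le W_A(\mathbf q)+v\prod_{k\in A}\frac{P_k}{q_k}\qquad\text{for } v\ge0. \tag{7}$$

*Proof:* Work on the set where $\mathbf p_{-A}=\mathbf q_{-A}$. Comparing coefficients in Definition 3 gives a function $I(\mathbf p)=c+\sum_{k\in A}g_kp_k$, with $c>0$ and $g_k\ge0$, such that $b_i=I-g_ip_i$ for all $i\in A$. If $A=\{i\}$, take $g_i=0$. Put $\Pi(\mathbf p)=\prod_{k\in A}p_k$.

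By (6), a move of $i\in A$ satisfies $(\Psi(v)+I(\mathbf p))/p_i=(v+I(\mathbf p'))/p_i'$. Hence every such path from $\mathbf p$ to $\mathbf q$ has

$$\Psi(v)=\Pi(\mathbf p)\left(\frac{v+I(\mathbf q)}{\Pi(\mathbf q)}-\frac{I(\mathbf p)}{\Pi(\mathbf p)}\right). \tag{8}$$

This depends only on the endpoints, which proves the first claim. In each coordinate of $A$, $\Pi$ increases and $I/\Pi$ decreases. The positive part of (8) is therefore largest at $\mathbf p_A=\mathbf P_A$, where it equals the right side of (7). ∎

**Lemma 2.** *Let $A$ be a cluster at $\mathbf p^\star$, and let $f$ be a continuous rule with capability $P_0\le W_A(\mathbf p^\star)$. Then there is a profile $\mathbf q\ne\mathbf p^\star$ with $\mathbf q_{-A}=\mathbf p^\star_{-A}$ at which every user in $A$ plays a best response.*

*Proof:* On the compact set where $\mathbf p_{-A}=\mathbf p^\star_{-A}$, consider the continuous function $\Phi=\Pi/(f+I)$. Let $\hat{\mathbf p}=(\mathbf P_A,\mathbf p^\star_{-A})$. Since $W_A(\mathbf p^\star)\ge P_0>0$, we have $\hat{\mathbf p}\ne\mathbf p^\star$. By (8),

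$$\Phi(\hat{\mathbf p})\ge\frac{\Pi(\hat{\mathbf p})}{W_A(\mathbf p^\star)+I(\hat{\mathbf p})}=\frac{\Pi(\mathbf p^\star)}{I(\mathbf p^\star)}=\Phi(\mathbf p^\star)>0 .$$

So $\Phi$ has a maximizer $\mathbf q\ne\mathbf p^\star$, and $\mathbf q$ is positive.

For $i\in A$ and fixed $\mathbf q_{-i}$, $\Phi$ is a positive multiple of $y/(1+g_iy)$, where $y=p_i/(f+b_i)$. This is strictly increasing in $y$, so $q_i$ is a best response. ∎

**Lemma 3.** *Start at $\mathbf p$. Let user $i$ and then user $j$ multiply their powers by $\lambda>0$, and then let $i$ and $j$ return, in that order. This closed path has*

$$\Psi(v)=v-(1-1/\lambda)^2\Delta_{ij}(\mathbf p).$$

*Proof:* The value $\Delta=\Delta_{ij}$ is constant along the path. Follow the path forward, adjusting an intervention level $v$ so that each mover is indifferent. At the current profile $\mathbf x$, put

$$Z=\frac{v+b_i(\mathbf x)+g_{ji}x_i}{x_ix_j},\qquad\text{so that}\qquad Z-\frac{\Delta}{x_ix_j}=\frac{v+b_j(\mathbf x)+g_{ij}x_j}{x_ix_j}.$$

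Moves of $i$ preserve the first quantity, and moves of $j$ preserve the second. The total change of $Z$ is therefore

$$\frac{\Delta}{p_ip_j}\Big(\frac1{\lambda^2}-\frac1\lambda+1-\frac1\lambda\Big)=\frac{(1-1/\lambda)^2\Delta}{p_ip_j}.$$

Thus the final level exceeds the initial level by $(1-1/\lambda)^2\Delta$. The map $\Psi$ sends the final level to the initial one. ∎

## Appendix B: Proof of Theorem 1

Part (ii) follows from Fact 1 and Lemma 2 with $A=\mathcal N$. Necessity in part (i) is (2). For sufficiency, let $P_0\ge PB_1$.

*Choice of $S$ and $w$.* Some $\Delta_{ij}$ is not identically zero. If $\Delta_{ij}(\mathbf P)\ne0$, let $\mathbf q=\mathbf P$. Otherwise obtain $\mathbf q$ from $\mathbf P$ by lowering one coordinate on which $\Delta_{ij}$ depends. Lower it by so little that $\Psi_{\mathbf P\to\mathbf q}(P_0/2)<P_0$ and $q_k>p_k^\star$ for all $k\in\tilde{\mathcal N}$. After exchanging $i$ and $j$ if necessary, $\Delta_{ij}(\mathbf q)>0$.

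Let $\mathbf q=\mathbf q^0\to\mathbf q^1\to\mathbf q^2\to\mathbf q^3\to\mathbf q^4=\mathbf q$ be the path of Lemma 3 with $\lambda<1$, and let $S=\{\mathbf p^\star,\mathbf q^0,\dots,\mathbf q^3\}$. Set $w(\mathbf p^\star)=0$, $w(\mathbf q)=P_0/2$, and

$$w(\mathbf q^l)=\Psi_{\mathbf q^l\to\mathbf q^{l+1}}(w(\mathbf q^{l+1}))+\varepsilon,\qquad l=3,2,1 .$$

Take $\lambda$ close to $1$ and then $\varepsilon>0$ small. Then all $w(\mathbf q^l)$ lie in $(0,P_0)$, and every $\mathbf q^l$ exceeds $\mathbf p^\star$ in all coordinates of $\tilde{\mathcal N}$. By Lemma 3, we also have $w(\mathbf q^0)>\Psi_{\mathbf q^0\to\mathbf q^1}(w(\mathbf q^1))$.

*Choice of $\alpha$.* Define $f$ by (4). For all large $\alpha$, the following hold.

1. We have $f=w$ on $S$, and $f(\mathbf P)=P_0$ if $\mathbf q\ne\mathbf P$.
2. We have $\alpha>(P_0+\bar b)/s_k$ for all $\mathbf s\in S$ and all $k$.
3. We have $f(p_k,\mathbf p^\star_{-k})=\min\{P_0,\alpha|p_k-p_k^\star|\}$ for all $k$ and $p_k$.

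The third property holds because each $\mathbf q^l$ differs from $\mathbf p^\star$ in at least two coordinates.

*Best responses.* Suppose that user $k$ plays a best response at $\mathbf p$. If $f(\mathbf p)=P_0$, then $p_k=P_k$, since raising the power cannot increase $f$.

If $f(\mathbf p)<P_0$, let $\mathbf s$ attain the inner minimum in (4). Replacing $p_k$ by $s_k$ lowers $f$ by at least $\alpha|p_k-s_k|$. This is clearly profitable if $p_k<s_k$. By (6) and property 2, it is also profitable if $p_k>s_k$. Hence $p_k=s_k$.

*Equilibria.* It follows that every NE lies in $S\cup\{\mathbf P\}$. At $\mathbf q^l$, the move to $\mathbf q^{l+1}$ is strictly profitable. If $\mathbf P\ne\mathbf q$, so is the move from $\mathbf P$ to $\mathbf q$.

Finally, a best response to $\mathbf p^\star_{-k}$ exists by continuity. By property 3 and the preceding argument, it is $p_k^\star$, or it is $P_k$ with intervention power $P_0$. By (2), the second choice is no better than the first. So $\mathbf p^\star$ is the unique NE. ∎

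## Appendix C: Proof of Theorem 2

Let a rule of the form (1) strongly sustain $\mathbf p^\star$. A power below $p_i^\star$ is always strictly worse than $p_i^\star$, so we work in $\prod_i[p_i^\star,P_i]$. There user $i$ minimizes

$$c(x)=\frac{\min\{P_0,\phi_i(x-p_i^\star)+R\}+b}{x},$$

where $R=\sum_{j\ne i}\phi_j(p_j-p_j^\star)$ and $b=b_i(\mathbf p)$ are nondecreasing in $\mathbf p_{-i}$.

For $x<x'$, the difference $c(x)-c(x')$ increases with $b$. It is also nondecreasing in $R$, since its slope in $R$ is $1/x-1/x'$, $1/x$, or $0$. Hence the largest best response is nondecreasing in $\mathbf p_{-i}$.

Start at $\mathbf P$ and let the users switch cyclically to their largest best responses. By induction, the profiles are nonincreasing. Their limit is a NE by continuity, so it is $\mathbf p^\star$.

Each nontrivial move $\mathbf p\to\mathbf p'$ lowers the power of some $i\in\tilde{\mathcal N}$ and satisfies $f(\mathbf p)\ge\Psi_{\mathbf p\to\mathbf p'}(f(\mathbf p'))$. With $\underline b=\min_{k\in\tilde{\mathcal N}}b_k(\mathbf p^\star)\le b_i(\mathbf p)$, this gives

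$$f(\mathbf p)+\underline b\ge\frac{p_i}{p_i'}\big(f(\mathbf p')+\underline b\big).$$

Chaining these inequalities and passing to the limit yields $f(\mathbf P)+\underline b\ge\underline b\prod_ir_i$. This proves (5).

For $K=1$, $c$ is the minimum of two affine functions of $1/x$, and so is concave in $1/x$. The largest best response is then $p_i^\star$ or $P_i$. The nontrivial moves thus form the path that defines $W_\pi(\mathbf p^\star)$ for some ordering $\pi$ of $\tilde{\mathcal N}$, and $f(\mathbf P)\ge W_\pi(\mathbf p^\star)$. Fact 1 gives the matching upper bound. ∎

## Appendix D: Proof of Theorem 3

### A. Necessity

Suppose that $P_0\le W_A(\mathbf p^\star)$ for a cluster $A$ at $\mathbf p^\star$, and that a continuous rule $f$ sustains $\mathbf p^\star$. Take $\mathbf q$ from Lemma 2. Its coordinates in $A$ are best responses to $\mathbf q$, and its other coordinates are best responses to $\mathbf p^\star$. By induction, both profiles belong to every $\mathcal X^t$. So $f$ does not globally sustain $\mathbf p^\star$.

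### B. Sufficiency

Let $P_0>PB^g$. We construct a list of powers in the order in which they will be eliminated, and then show that the intervention needed to eliminate them stays below $P_0$.

Let $\underline p=\min_kp_k^\star$ and fix a small $\delta\in(0,\underline p/2)$. Constants in $O(\cdot)$ depend only on the network and the target.

**Step 1: Power levels.** For $s\ge1$, let $u_k(s)=\min\{P_k,sp_k^\star\}$. For every list $\pi$,

$$W_\pi(\mathbf u(s))\le W_\pi(\mathbf p^\star). \tag{9}$$

Indeed, $P_k/u_k(s)\le r_k$ and $P_k/u_k(s)-1\le(r_k-1)/s$, while each factor $b_{i_l}$ in (3) grows by a factor of at most $s$.

Choose $\max_kr_k=s_0>s_1>\dots>s_{L+1}=1$, with $1\le L=O(1/\delta)$, such that the profiles $\mathbf u^m=\mathbf u(s_m)$ satisfy $\|\mathbf u^m-\mathbf u^{m+1}\|_\infty\le\delta$. Thus $\mathbf u^0=\mathbf P$ and $\mathbf u^{L+1}=\mathbf p^\star$.

Let $\lambda=1+\delta/(2\max_kP_k)$. For $1\le m\le L$, choose $q_k^m\in(u_k^m-\delta,\,u_k^m-\delta/2)$, so that $\lambda q_k^m<u_k^m$. Define the finite grid

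$$\mathcal Q=\prod_k\big(\{p_k^\star\}\cup\{q_k^m,\lambda q_k^m:1\le m\le L\}\big).$$

We choose the $q_k^m$ so that $q_k^m$ and $\lambda q_k^m$ differ from $p_k^\star$ and the following holds.

**(G)** If $\mathbf p\in\mathcal Q$ and $\Delta_{ij}(\mathbf p)=0$, then $\Delta_{ij}$ does not depend on any coordinate $k$ with $p_k\ne p_k^\star$.

This is possible. If $\Delta_{ij}$ does depend on such a coordinate, then $\Delta_{ij}(\mathbf p)$ is a nonconstant affine function of the numbers $q_k^m$. So only finitely many hyperplanes must be avoided.

**Step 2: The schedule.** The schedule is a finite list of *entries*, each consisting of a user and a power. Entries in different positions count as different even if their users and powers agree. Let $\mathcal L$ be the set of ordered pairs $(i,j)$ for which $\Delta_{ij}$ is positive somewhere on $\mathcal Q$. The schedule has $L+2$ stages.

- Stage $0$ is $(1,P_1),\dots,(N,P_N)$.
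- Stage $m$, for $1\le m\le L$, consists of $M$ *sweeps* followed by the entries $(1,q_1^m),\dots,(N,q_N^m)$. A sweep lists, for each $(i,j)\in\mathcal L$, the *loop*
$$(i,q_i^m),\ (j,q_j^m),\ (i,\lambda q_i^m),\ (j,\lambda q_j^m).$$
- Stage $L+1$ consists of the *terminal* entries $(1,p_1^\star),\dots,(N,p_N^\star)$.

To specify $M$, put $C=4(1+\bar b)/\underline p$ and $\eta=5NC\delta$, and take $\delta$ small enough that $2\eta\le1$. Let $\theta_0$ be $(1-1/\lambda)^2$ times the least nonzero value of $|\Delta_{ij}(\mathbf p)|$ over all pairs and all $\mathbf p\in\mathcal Q$. Let $M$ be the least integer with

$$(M-N)\theta_0>2\eta. \tag{10}$$

If $\mathcal L$ is empty, all mismatches vanish identically, there are no loops, and $M$ is not needed.

A *state* $\mathbf a$ selects one entry of each user and so determines a power profile. Let $\mathbf a^\star$ be the state of terminal entries. For $\mathbf a\ne\mathbf a^\star$, define $\sigma(\mathbf a)$ by letting the user who holds the earliest entry advance to its own next entry.

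There is one exception, called a *skip*. Suppose that the earliest entry is the first entry of a loop $(i,j)$ and that $\Delta_{ij}<0$ at the powers of $\mathbf a$. Then user $i$ advances by two of its own entries. Its power remains $q_i^m$.

Iterating $\sigma$ always leads to $\mathbf a^\star$, so we can define

$$V(\mathbf a^\star)=0,\qquad V(\mathbf a)=\big[\Psi_{\mathbf a\to\sigma(\mathbf a)}(V(\sigma(\mathbf a)))\big]^+ . \tag{11}$$

Steps 3–5 show that

$$V(\mathbf a)\le PB^g+O(\delta)\qquad\text{for every state }\mathbf a. \tag{12}$$

**Step 3: Single moves and loops.** Fix $\mathbf a$. Generate its trajectory by scanning the nonterminal entries in order and applying $\sigma$ whenever the scanned entry belongs to the current state.

Call a user *awake* once its entry in $\mathbf a$ has been scanned. Other users have not moved. Whenever the scan is not inside a loop, each awake user holds its first unscanned entry. Call a loop *regular* if it contains no entry of $\mathbf a$. At most $N$ loops are not regular.

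Let $v$ denote the value of $V$ at the current state. All powers exceed $\underline p/2$, and a move changes a power by at most $2\delta$. By (6), every move therefore satisfies

$$v_{\rm before}\le v_{\rm after}+C\delta\qquad\text{if }v_{\rm after}\le1. \tag{13}$$

Consider a regular loop $(i,j)$ that begins at the power profile $\mathbf p$. It ends at $\mathbf p$, and we claim that

$$v_{\rm before}=[v_{\rm after}-\theta]^+,\qquad
\theta=\begin{cases}(1-1/\lambda)^2[\Delta_{ij}(\mathbf p)]^+,&\text{if $i$ and $j$ are awake},\\ 0,&\text{otherwise}.\end{cases} \tag{14}$$

If both users are awake and there is no skip, the path is that of Lemma 3. In every other case, at most one user changes its power, going up and back, so the map of the path is the identity.

It remains to account for the truncations in (11). All upward moves of the loop precede all downward moves. A downward move has $\Psi(v)\ge v$ for $v\ge0$, so its truncation has no effect. An upward move has $\Psi(0)\le0$, and hence $[\Psi([x]^+)]^+=[\Psi(x)]^+$. The truncations thus reduce to a single outer one, which proves (14).

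**Step 4: Stages in which a mismatched pair is awake.** Let $D$ be the set of users whose entries in $\mathbf a$ are nonterminal. The powers along the trajectory stay in

$$F=\{\mathbf p\in\mathcal P:p_k=p_k^\star\text{ for all }k\notin D\}.$$

Call a pair of users in $D$ *live* if its mismatch is not identically zero on $F$. At the start of any loop, the power profile $\mathbf p$ lies in $\mathcal Q$ and differs from $\mathbf p^\star$ exactly on $D$. By (G), every live pair has nonzero mismatch at $\mathbf p$.

Let $v_m$ be the value of $v$ just before stage $m$ is scanned, so that $v_{L+1}=0$. Suppose that $v_{m+1}\le\eta$, and read stage $m$ backward. At most $5N$ moves lie outside regular loops. By (13) and (14), $v$ is at most $2\eta$ at both ends of each such move and of each regular loop. In particular, $v_m\le2\eta$.

Suppose in addition that both members of a live pair are awake at the start of stage $m$. At least $M-N$ sweeps contain only regular loops. All loops of such a sweep begin at the same power profile, where one orientation of the live pair has positive mismatch. So each such sweep contains a loop with $\theta\ge\theta_0$.

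If $v$ were positive at the start of every regular loop of the stage, we would get $v_m\le2\eta-(M-N)\theta_0<0$ by (10). Hence $v=0$ at the start of some regular loop. Reading backward from there gives $v_m\le\eta$.

Let $\mu\le L$ be the last stage at whose start no live pair is awake. It exists because nobody is awake at the start of stage $0$. Backward induction gives $v_{\mu+1}\le\eta$, and therefore

$$v_\mu\le2\eta. \tag{15}$$

**Step 5: The initial part of the trajectory.** If $V(\mathbf a)\le2\eta$, then (12) holds. Otherwise, let $\mathbf a'$ be the first state on the trajectory with $V(\mathbf a')\le2\eta$. Let $\mathbf y$ be its power profile, and let $A$ be the set of users awake when it is reached.

By (15), $\mathbf a'$ is reached by the start of stage $\mu$, so $A$ contains no live pair. Hence $A$ is a cluster at every point of $F$, in particular at $\mathbf y$ and at $\mathbf p^\star$. Since $V$ is positive before $\mathbf a'$, no truncation acts between $\mathbf a$ and $\mathbf a'$. Lemma 1 gives

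$$V(\mathbf a)\le W_A(\mathbf y)+2\eta\prod_{k\in A}\frac{P_k}{y_k}=W_A(\mathbf y)+O(\delta).$$

Let $m$ be the stage of the entry whose scan produced $\mathbf a'$. All entries of $\mathbf a'$ lie in stage $m$ or later, so $\mathbf y\le\mathbf u^m$. The entries of users in $A$ lie in stage $m$ or $m+1$, so $y_k\ge u_k^m-2\delta$ for $k\in A$.

Fix an ordering $\pi$ of $A$. By (3), $W_\pi$ is nondecreasing in the coordinates outside $A$ and Lipschitz on $\prod_k[\underline p/2,P_k]$. Together with (9), this yields

$$W_A(\mathbf y)=W_\pi(\mathbf y)\le W_\pi(\mathbf u^m)+O(\delta)\le W_\pi(\mathbf p^\star)+O(\delta)\le PB^g+O(\delta).$$

This proves (12). We now fix $\delta$ so small that $\max V<P_0$.

**Step 6: A rule on a finite grid.** Perturb the powers of the entries slightly, so that the entries of each user $k$ have distinct powers in $(0,P_k]$. Leave the terminal entries unchanged. If $p_k^\star<P_k$, also leave the stage-$0$ entry of user $k$ unchanged.

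The resulting set $\mathcal S_k$ of powers contains $p_k^\star$ and $P_k$, and states correspond one-to-one to profiles in $\mathcal S=\prod_k\mathcal S_k$. Keep the same map $\sigma$ on states. Using the perturbed powers, define

$$f(\mathbf a^\star)=0,\qquad f(\mathbf a)=\big[\Psi_{\mathbf a\to\sigma(\mathbf a)}(f(\sigma(\mathbf a)))\big]^++\varepsilon .$$

This finite recursion is continuous in the powers and in $\varepsilon$. For a small perturbation and a small $\varepsilon>0$, we therefore have $0\le f<P_0$ on $\mathcal S$. By construction, every move $\mathbf a\to\sigma(\mathbf a)$ strictly benefits the mover.

**Step 7: Continuous extension.** For $k=N,N-1,\dots,1$, we extend $f$ in coordinate $k$ from $\mathcal S_k$ to $\mathcal P_k$. Suppose that $f$ is continuous on

$$\mathcal S_1\times\dots\times\mathcal S_k\times\mathcal P_{k+1}\times\dots\times\mathcal P_N,$$

with values in $[0,c]$ for some $c<P_0$. Choose $c'\in(c,P_0)$. Then choose $\tau>0$, smaller than every gap in $\mathcal S_k$, such that

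$$\frac{c'-c}{\tau}>\frac{P_0+\bar b}{\min\mathcal S_k}.$$

For consecutive points $x<x'$ of $\mathcal S_k$, set $f=c'$ at $p_k=x+\tau$, and interpolate linearly on $[x,x+\tau]$ and on $[x+\tau,x']$. On $[0,\min\mathcal S_k]$, let $f$ be constant in $p_k$. The extension is continuous and takes values in $[0,c']$.

By (6) and the choice of $\tau$, a power in $(x,x+\tau]$ is strictly worse for user $k$ than $x$. A power in $(x+\tau,x')$ is strictly worse than $x'$, because it is lower and draws at least as much intervention. For the same reason, a power below $\min\mathcal S_k$ is strictly worse than $\min\mathcal S_k$. These comparisons hold whenever $p_l\in\mathcal S_l$ for all $l<k$, whatever the powers of the users $l>k$.

**Step 8: Elimination.** Delete the powers outside $\mathcal S_1$, then those outside $\mathcal S_2$, and so on. By Step 7, each is strictly dominated when it is deleted.

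Then delete the nonterminal entries in the order of the schedule. When an entry is deleted, it is the earliest entry of every remaining state that contains it. By Step 6, it is not a best response to any remaining profile.

By induction, $\mathcal X^t$ is contained in the set that remains after $t$ of these deletion steps. Hence $\mathcal X^T=\{\mathbf p^\star\}$, where $T$ is the length of the schedule.

For the last assertion of the theorem, suppose that all $\Delta_{ij}(\mathbf p^\star)$ are nonzero. Then the only clusters at $\mathbf p^\star$ are singletons, and $W_{\{i\}}(\mathbf p^\star)=(r_i-1)b_i(\mathbf p^\star)$. So $PB^g=PB_1$. ∎

## Appendix E: Proof of Theorem 4

For a continuous rule, dominance solvability implies global sustainment. Necessity therefore follows from Theorem 3.

For sufficiency, use the rule of Appendix D. The grid $\mathcal Q$ lies within distance $\delta$ of $\prod_k[p_k^\star,P_k]$ in each coordinate. For small $\delta$, every mismatch that is not identically zero thus has constant sign on $\mathcal Q$ and is bounded away from zero there, uniformly in $\delta$.

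Consequently $\Delta_{ij}>0$ throughout $\mathcal Q$ for every $(i,j)\in\mathcal L$, and no skip ever occurs. The entry to which a user advances is then independent of the entries of the other users. So in Step 8, each entry is strictly dominated, when it is deleted, by the next entry of the same user.

Finally, $\theta_0$ is at least a constant multiple of $\delta^2$, so (10) gives $M=O(1/\delta)$. Since $L=O(1/\delta)$, the schedule has length $O(\delta^{-2})$. By (12), $\delta$ can be taken proportional to $P_0-PB^g$ when this difference is small. ∎

## References

[1] Y. Xiao, J. Park, and M. van der Schaar, "Intervention in power control games with selfish users," *IEEE J. Sel. Topics Signal Process.*, vol. 6, no. 2, 2012. arXiv:1104.1227.

[2] J. Park and M. van der Schaar, "The theory of intervention games for resource sharing in wireless communications," *IEEE J. Sel. Areas Commun.*, vol. 30, no. 1, 2012. arXiv:1101.3052.

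[3] Y. Xiao, J. Park, and M. van der Schaar, "Repeated games with intervention: Theory and applications in communications," arXiv:1111.2456, 2011.

[4] I. Segal, "Coordination and discrimination in contracting with externalities: Divide and conquer?" *J. Econ. Theory*, vol. 113, 2003.

[5] E. Winter, "Incentives and discrimination," *Amer. Econ. Rev.*, vol. 94, 2004.

[6] D. Abreu and H. Matsushima, "Virtual implementation in iteratively undominated strategies: Complete information," *Econometrica*, vol. 60, 1992.

[7] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

[8] U. O. Candogan, I. Menache, A. Ozdaglar, and P. A. Parrilo, "Near-optimal power control in wireless networks: A potential game approach," in *Proc. IEEE INFOCOM*, 2010.

[9] P. Milgrom and J. Roberts, "Rationalizability, learning, and equilibrium in games with strategic complementarities," *Econometrica*, vol. 58, 1990.

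[10] W.-L. Chow, "Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung," *Math. Ann.*, vol. 117, 1939.

[11] B. D. Bernheim, "Rationalizable strategic behavior," *Econometrica*, vol. 52, 1984.

[12] M. O. Jackson, "Implementation in undominated strategies: A look at bounded mechanisms," *Rev. Econ. Stud.*, vol. 59, 1992.
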